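\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\setlist[enumerate,2]{label=\textup{(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\bfseries A short convergence proof for the backward-Douglas--Rachford algorithm in generalized DC programming}
\author{Claude}
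\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The backward-Douglas--Rachford algorithm of Pham, Dao, Amjady, and Shah minimizes a smooth function plus a lower semicontinuous function minus a convex function. We give a short, self-contained proof of their convergence theorems under the original hypotheses. It covers the descent inequality with its original constant, the criticality of cluster points, and full convergence with rates under the Kurdyka--{\L}ojasiewicz (KL) property. Along the iterates, their Lyapunov function is the objective plus a Bregman distance plus a Fenchel--Young gap. Descent then follows from a difference of squares, and criticality from a single passage to the limit. Applying the KL inequality between two consecutive iterates reduces the rest to a one-step inequality for a scalar sequence. The argument also gives a larger stepsize range and a better sublinear rate for the objective values.
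\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.

\section{Introduction}

We work in $\R^d$ with its usual inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and we write $\N^*=\{1,2,\dots\}$. The notation $\alpha_n=O(\beta_n)$ means that $|\alpha_n|\leq C\beta_n$ for some constant $C$ and all large $n$.

The problem of interest is
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \bF(x):=f(x)+h(x)-g(x), \tag{P}
\end{equation}
in which $f$ has a Lipschitz continuous gradient, $h$ is proper and lower semicontinuous, and $g$ is finite and convex. This model contains the difference-of-convex (DC) programs with finite concave part; see \cite{LP18} for a survey. Pham, Dao, Amjady, and Shah \cite{PDAS} proposed to solve it by the \emph{backward-Douglas--Rachford algorithm} (BDR). It combines a relaxed Douglas--Rachford (DR) step on $f+h$ with a proximal step on the conjugate of $g$, as used by Banert and Bo\c{t} \cite{BB19}.

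The main results of \cite{PDAS} are its Theorems~3.5 and~3.6, on subsequential and full sequential convergence. Their proof estimates the change of a Lyapunov function in each of four variables, in the manner of Li and Pong \cite{LP16}. It identifies cluster points by first proving that the values of $h$ and $g^*$ converge along subsequences. It then bounds a subgradient by two consecutive steps, invokes the abstract convergence theorem of \cite{BDL22} and arguments from \cite{AB09}, and transfers the resulting rates from one variable to the next.

The simplest earlier approach that we know to descent for nonconvex DR splitting is that of Themelis and Patrinos \cite{TP20}, who treat $g\equiv0$ through the envelope introduced in \cite{PSB14}. The envelope is the minimum of a majorant of the objective. Alcantara, Lee, and Takeda \cite{ALT} and Dao, Pham, and Tung \cite{DPT} use related majorants for problems with a concave part, which they handle by subgradients instead of proximal steps. We take the majorant from this line of work, and our descent identity is a Bregman form of the calculation in the proof of \cite[Theorem~4.1]{TP20}; see also \cite[(3.26)]{ALT}. The Bregman description of such majorants is also known \cite[Example~4.21]{WT}. For the Kurdyka--{\L}ojasiewicz (KL) part we use the summation argument of \cite{AB09,ABS13}, the covering argument of \cite{BST14}, and a recursion for function values as in \cite{FGP15}. We prove what we need from all of these works.

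Our contribution is a shorter route to both theorems of \cite{PDAS}. It has three steps.
\begin{enumerate}
\item The three-point identity turns the descent estimate into the product $\langle a-b,a+b\rangle$, where $a$ is the change in $x$ and $b$ is the change in $\gamma\nabla f(x)$.
\item We pass to the limit in the minimizing property of the majorant. This gives criticality and the limiting value together, with no need to show that the values of $h$ and $g^*$ converge.
\item We apply the KL inequality at $(x_n,y_n,z_n,w_{n+1})$ instead of at the iterate $(x_n,y_n,z_n,w_n)$. At that point a subgradient is controlled by the decrease in a single iteration. No multistep convergence theorem is needed, and all rates come from one scalar sequence.
\end{enumerate}
The three-point identity also extends both theorems to the stepsize range found for $g\equiv0$ in \cite{TP20}, without the case distinctions and the auxiliary Lipschitz constant used in \cite{TP20,ALT}.

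Section~\ref{sec:prelim} collects notation and elementary tools. Section~\ref{sec:main} recalls the algorithm and contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\phi\colon\R^d\to(-\infty,+\infty]$ be proper. It is \emph{coercive} if its sublevel sets are bounded, and \emph{$\rho$-weakly convex}, for $\rho\geq0$, if $\phi+\frac{\rho}{2}\|\cdot\|^2$ is convex. When $\phi(x)$ is finite, the \emph{regular subdifferential} $\widehat\partial\phi(x)$ consists of all $\xi$ with $\phi(y)\geq\phi(x)+\langle\xi,y-x\rangle+o(\|y-x\|)$. The \emph{limiting subdifferential} $\partial\phi(x)$ consists of all limits of vectors $\xi_n\in\widehat\partial\phi(x_n)$ with $x_n\to x$ and $\phi(x_n)\to\phi(x)$. Both sets are empty when $\phi(x)=+\infty$, and both equal the usual subdifferential when $\phi$ is convex.

Two rules follow directly from the definition. A sum of regular subgradients is a regular subgradient of the sum. If $x$ minimizes $\phi+q$ with $q$ differentiable, then $-\nabla q(x)\in\widehat\partial\phi(x)$ (Fermat's rule).

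For a differentiable $\psi\colon\R^d\to\R$ and a convex $g\colon\R^d\to\R$, define the \emph{Bregman distance} and the \emph{Fenchel--Young gap} by
\[
D(z,x):=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle,\qquad
G(z,w):=g(z)+g^*(w)-\langle w,z\rangle,
\]
where $g^*(w):=\sup_z(\langle w,z\rangle-g(z))$. The first item below is the three-point identity of \cite{CT93}.

\begin{proposition}\label{p:basic}
Let $\psi$ and $g$ be as above.
\begin{enumerate}
\item For all $x,x',z\in\R^d$,
\begin{equation}\label{eq:three}
D(z,x)-D(z,x')=\langle\nabla\psi(x')-\nabla\psi(x),z-x\rangle-D(x,x').
\end{equation}
\item The function $g$ is Lipschitz continuous on bounded sets, $g^*$ is proper, lower semicontinuous, and convex, and $G\geq0$. Moreover, $G(s,w)=0\iff w\in\partial g(s)\iff s\in\partial g^*(w)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Both sides are affine in $z$, have the same gradient, and agree at $z=x$.

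(ii): See \cite[Theorems~10.4, 12.2, and 23.5]{Roc70}.
\end{proof}

Call $\varphi\colon[0,\eta)\to[0,+\infty)$, with $\eta\in(0,+\infty]$, \emph{desingularizing} if it is continuous and concave, vanishes at $0$, and has a continuous positive derivative on $(0,\eta)$. A proper lower semicontinuous $\phi$ is a \emph{KL function} if every $\overline x$ with $\partial\phi(\overline x)\neq\varnothing$ has an open neighborhood $V$ and a desingularizing function $\varphi$ such that
\[
\varphi'(\phi(x)-\phi(\overline x))\dist(0,\partial\phi(x))\geq1
\quad\text{whenever } x\in V \text{ and } 0<\phi(x)-\phi(\overline x)<\eta.
\]
It has \emph{exponent} $\theta\in[0,1)$ if one can always take $\varphi(t)=ct^{1-\theta}$, where $c>0$ may depend on $\overline x$. We use the standard KL argument in the following scalar form.

\begin{lemma}\label{l:scalar}
Let $(r_n)$ be a nonincreasing sequence of positive numbers tending to $0$, and set $\varepsilon_n:=\sqrt{r_n-r_{n+1}}$. Suppose that $\varphi$ is desingularizing and that $\varphi'(r_{n+1})\varepsilon_n\geq1$ for all large $n$.
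\begin{enumerate}
\item For all large $n$, we have $\sum_{k\geq n}\varepsilon_k\leq2\sqrt{r_n}+\varphi(r_n)$.
\item If $\varphi(t)=ct^{1-\theta}$ with $\theta\in[0,1)$, then $\theta\neq0$. Moreover, $r_n=O(\zeta^n)$ for some $\zeta\in(0,1)$ if $\theta\leq\frac12$, and $r_n=O(n^{-1/(2\theta-1)})$ if $\theta>\frac12$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): For large $k$, concavity and the hypothesis give
\[
\varphi(r_{k+1})-\varphi(r_{k+2})\geq\varphi'(r_{k+1})\varepsilon_{k+1}^2\geq\varepsilon_{k+1}^2/\varepsilon_k\geq2\varepsilon_{k+1}-\varepsilon_k.
\]
Summing over $n\leq k\leq m$ yields $\sum_{k=n}^m\varepsilon_k\leq2\varepsilon_n+\varphi(r_{n+1})\leq2\sqrt{r_n}+\varphi(r_n)$.

(ii): With $\kappa:=(c(1-\theta))^{-2}$, the hypothesis reads $r_{n+1}+\kappa r_{n+1}^{2\theta}\leq r_n$, say for $n\geq N\geq1$. Since $r_n\to0$, this excludes $\theta=0$. If $\theta\leq\frac12$, it gives $(1+\kappa)r_{n+1}\leq r_n$ once $r_{n+1}\leq1$.

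If $\theta>\frac12$, set $q:=1/(2\theta-1)$ and $t_n:=Kn^{-q}$, with $K$ so large that $t_N\geq r_N$ and $\kappa K^{2\theta-1}\geq2^{q+1}q$. As $2\theta q=q+1$, we have $t_n-t_{n+1}\leq qKn^{-q-1}\leq\kappa t_{n+1}^{2\theta}$. Because $t\mapsto t+\kappa t^{2\theta}$ is strictly increasing, induction gives $r_n\leq t_n$ for all $n\geq N$.
\end{proof}

\section{The algorithm and its convergence analysis}\label{sec:main}

The setting and the iteration are those of \cite{PDAS}.

\begin{assumption}[Standing assumptions]\label{a:standing}
~
\begin{enumerate}
\item $f\colon\R^d\to\R$ is differentiable and $\rho$-weakly convex, and $\nabla f$ is $\ell$-Lipschitz continuous.
\item $g\colon\R^d\to\R$ is convex.
\item $h\colon\R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous.
\end{enumerate}
\end{assumption}

\begin{algorithm}[BDR \cite{PDAS}]\label{algo}
Fix $\gamma>0$, $\tau\geq0$, $\nu\in(0,2)$, and $y_0,z_0,w_0\in\R^d$. For $n=0,1,\dots$, choose
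\begin{align*}
x_{n+1}&\in\argmin_x\Big(f(x)+\frac{1}{2\gamma}\|x-y_n\|^2\Big),\\
w_{n+1}&\in\argmin_w\Big(g^*(w)-\langle w,z_n\rangle+\frac{\tau}{2}\|w-w_n\|^2\Big),\\
z_{n+1}&\in\argmin_z\Big(h(z)+\frac{1}{2\gamma}\|z-(2x_{n+1}-y_n+\gamma w_{n+1})\|^2\Big),\\
y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{align*}
\end{algorithm}

The stepsize bound and the descent constant of \cite{PDAS} are
\[
\overline\gamma:=\frac{-\nu\rho+\sqrt{\nu^2\rho^2+8(2-\nu)\ell^2}}{4\ell^2}
\quad(\overline\gamma:=+\infty\text{ if }\ell=0),\qquad
\delta:=\frac{2-\nu-\nu\rho\gamma-2\ell^2\gamma^2}{\nu\gamma}.
\]

\begin{remark}\label{r:step}
Properness of $h$ is implicit in \cite{PDAS}. If $\ell=0$, then $f$ is affine and we take $\rho=0$; this loses nothing, since it can only increase $\delta$. With this convention, $\gamma<\overline\gamma$ is equivalent to $\delta>0$, and therefore implies $\gamma\ell<1$.
\end{remark}

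Their Lyapunov function is
\[
\cF(x,y,z,w):=f(x)+h(z)+g^*(w)-\langle w,z\rangle+Q(x,y,z),
\]
where
\begin{align}
Q(x,y,z)&:=\frac{1}{2\gamma}\|x-y\|^2-\frac{1}{2\gamma}\|y-z\|^2+\frac{1-\nu}{\gamma}\|x-z\|^2\notag\\
&\phantom{:}=\frac1\gamma\langle y-x,z-x\rangle+\frac{1-2\nu}{2\gamma}\|z-x\|^2.\label{eq:Q}
\end{align}
From now on, $D$ is the Bregman distance of $\psi:=\frac{1}{2\gamma}\|\cdot\|^2-f$, and $L:=\frac1\gamma+\rho$. When $\gamma\ell<1$, both $\psi$ and $\frac L2\|\cdot\|^2-\psi=f+\frac\rho2\|\cdot\|^2$ are convex, so
\begin{equation}\label{eq:D}
0\leq D(z,x)\leq\frac L2\|z-x\|^2.
\end{equation}
In that case $\bF(z)$ is majorized by
\begin{align*}
M(z;x,w)&:=\bF(z)+D(z,x)+G(z,w)\\
&\phantom{:}=f(x)+\langle\nabla f(x),z-x\rangle+\frac{1}{2\gamma}\|z-x\|^2+h(z)+g^*(w)-\langle w,z\rangle.
\end{align*}
Fix any sequence generated by Algorithm~\ref{algo}. For $n\in\N^*$, write
\[
v_n:=(x_n,y_n,z_n,w_n),\qquad u_n:=(x_n,y_n,z_n,w_{n+1}),\qquad s_n:=z_{n-1}-\tau(w_n-w_{n-1}).
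\]
The values $h(z_n)$ and $g^*(w_n)$ are finite, because $z_n$ and $w_n$ minimize proper functions.

\begin{lemma}\label{l:model}
Under Assumption~\ref{a:standing}, the following hold for each $n\in\N^*$.
\begin{enumerate}
\item $y_{n-1}=x_n+\gamma\nabla f(x_n)$ and $y_n-x_n=\gamma\nabla f(x_n)+\nu(z_n-x_n)$.
\item $z_n$ minimizes $M(\cdot\,;x_n,w_n)$, and $\cF(x_n,y_n,z_n,w)=M(z_n;x_n,w)$ for all $w$.
\item $s_n\in\partial g^*(w_n)$, $w_n\in\partial g(s_n)$, and $G(z,w_n)=g(z)-g(s_n)-\langle w_n,z-s_n\rangle$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Apply Fermat's rule to the $x$-update, and then use the $y$-update.

(ii): By (i), $2x_n-y_{n-1}=x_n-\gamma\nabla f(x_n)$. Hence the function minimized by $z_n$ differs from $M(\cdot\,;x_n,w_n)$ by a constant. For the equality, substitute the expression for $y_n-x_n$ into \eqref{eq:Q}.

(iii): Fermat's rule for the $w$-update gives $s_n\in\partial g^*(w_n)$. By Proposition~\ref{p:basic}(ii), $w_n\in\partial g(s_n)$ and $g^*(w_n)=\langle w_n,s_n\rangle-g(s_n)$.
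\end{proof}

We first prove \cite[Theorem~3.5]{PDAS}.

\begin{theorem}[Subsequential convergence]\label{t:sub}
Let Assumption~\ref{a:standing} hold and let $0<\gamma<\overline\gamma$.
\begin{enumerate}
\item The sequence $(\cF(v_n))_{n\in\N^*}$ is nonincreasing. More precisely, for each $n\in\N^*$,
\[
\cF(v_{n+1})+\frac\delta2\|x_{n+1}-x_n\|^2+\frac\tau2\|w_{n+1}-w_n\|^2\leq\cF(v_n).
\]
\item If $\bF$ is coercive, then $(v_n)$ is bounded, and $x_{n+1}-x_n$, $y_{n+1}-y_n$, $z_{n+1}-z_n$, and $\tau(w_{n+1}-w_n)$ tend to $0$. Each cluster point $\overline v=(\overline x,\overline y,\overline z,\overline w)$ satisfies
\[
\overline x=\overline z,\qquad 0\in\nabla f(\overline z)+\partial h(\overline z)-\partial g(\overline z),\qquad
\lim_{n\to\infty}\bF(z_n)=\lim_{n\to\infty}\cF(v_n)=\cF(\overline v)=\bF(\overline z).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Set $a:=x_{n+1}-x_n$ and $b:=\gamma(\nabla f(x_{n+1})-\nabla f(x_n))$, so that $\|b\|\leq\gamma\ell\|a\|$. By Lemma~\ref{l:model}(i) and the definition of $\psi$,
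\begin{equation}\label{eq:ab}
\nu(z_n-x_n)=y_n-y_{n-1}=a+b,\qquad \gamma(\nabla\psi(x_{n+1})-\nabla\psi(x_n))=a-b.
\end{equation}
Thus \eqref{eq:three} and \eqref{eq:D} give
\begin{equation}\label{eq:key}
D(z_n,x_n)-D(z_n,x_{n+1})=\frac{\|a\|^2-\|b\|^2}{\nu\gamma}-D(x_n,x_{n+1})
\geq\Big(\frac{1-\gamma^2\ell^2}{\nu\gamma}-\frac L2\Big)\|a\|^2=\frac\delta2\|a\|^2.
\end{equation}
Using Lemma~\ref{l:model}(ii), then \eqref{eq:key}, and finally the minimality of $w_{n+1}$, we obtain
\begin{equation}\label{eq:chain}
\cF(v_{n+1})+\frac\delta2\|a\|^2
\leq M(z_n;x_{n+1},w_{n+1})+\frac\delta2\|a\|^2
\leq\cF(u_n)
\leq\cF(v_n)-\frac\tau2\|w_{n+1}-w_n\|^2.
\end{equation}

(ii): We have $\bF(z_n)\leq M(z_n;x_n,w_n)=\cF(v_n)\leq\cF(v_1)$. Since $\bF$ is coercive and lower semicontinuous, $(z_n)$ is bounded and $\cF(v_n)$ decreases to a finite limit $F_\infty$. Put
\[
r_n:=\cF(v_n)-F_\infty,\qquad \varepsilon_n:=\sqrt{r_n-r_{n+1}}\leq\sqrt{r_n}\to0.
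\]
By \eqref{eq:chain} and \eqref{eq:ab},
\begin{equation}\label{eq:small}
\|x_{n+1}-x_n\|+\tau\|w_{n+1}-w_n\|+\|z_n-x_n\|=O(\varepsilon_n).
\end{equation}
In particular, $\|z_n-s_{n+1}\|=O(\varepsilon_n)$. The $y$-update and the triangle inequality then give
\begin{equation}\label{eq:small2}
\|y_{n+1}-y_n\|+\|z_{n+1}-z_n\|=O(\varepsilon_n+\varepsilon_{n+1}).
\end{equation}
It follows from \eqref{eq:small} and Lemma~\ref{l:model}(i) that $(x_n)$, $(s_n)$, and $(y_n)$ are bounded. Let $\Lambda$ be a Lipschitz constant of $g$ on an open ball containing all $z_n$ and $s_n$. Lemma~\ref{l:model}(iii) gives $\|w_n\|\leq\Lambda$ and $G(z_n,w_{n+1})\leq2\Lambda\|z_n-s_{n+1}\|$. So $(v_n)$ is bounded, and
\[
\cF(u_n)-\bF(z_n)=D(z_n,x_n)+G(z_n,w_{n+1})=O(\varepsilon_n).
\]
Since $0\leq\cF(u_n)-F_\infty\leq r_n$ by \eqref{eq:chain}, we conclude that
\begin{equation}\label{eq:value}
|\bF(z_n)-F_\infty|=O(\sqrt{r_n}).
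\end{equation}

Now let $v_n\to\overline v$ along a subsequence. By \eqref{eq:small} and \eqref{eq:small2}, $\overline x=\overline z$ and $s_n\to\overline z$ along it. For each $z$, Lemma~\ref{l:model}(iii) shows that $0\leq G(z,w_n)\to g(z)-g(\overline z)-\langle\overline w,z-\overline z\rangle$. Hence $\overline w\in\partial g(\overline z)$, and this limit equals $G(z,\overline w)$. Passing to the limit in $\bF(z_n)\leq\cF(v_n)\leq M(z;x_n,w_n)$, with lower semicontinuity on the left, we get
\[
\bF(\overline z)\leq F_\infty\leq M(z;\overline z,\overline w)\quad\text{for all }z\in\R^d.
\]
At $z=\overline z$ the right-hand side equals $\bF(\overline z)$. Therefore $F_\infty=\bF(\overline z)$, and $\overline z$ minimizes $M(\cdot\,;\overline z,\overline w)$. Fermat's rule gives $\overline w-\nabla f(\overline z)\in\partial h(\overline z)$, which proves the inclusion. Finally, $\overline x=\overline z$ yields $\cF(\overline v)=\bF(\overline z)+G(\overline z,\overline w)=\bF(\overline z)$.
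\end{proof}

We turn to \cite[Theorem~3.6]{PDAS}, keeping the notation $F_\infty$, $r_n$, and $\varepsilon_n$.

\begin{theorem}[Full sequential convergence]\label{t:full}
Let Assumption~\ref{a:standing} hold, let $\bF$ be coercive, and let $0<\gamma<\overline\gamma$ and $\tau>0$.
\begin{enumerate}
\item If $\cF$ is a KL function, then $\sum_{n\geq1}\|v_{n+1}-v_n\|<+\infty$, and $(v_n)$ converges to a point $v^*=(x^*,y^*,z^*,w^*)$ with $x^*=z^*$ and $0\in\nabla f(z^*)+\partial h(z^*)-\partial g(z^*)$.
\item Suppose in addition that $\cF$ has exponent $\theta\in[0,1)$, and set $E_n:=\|v_n-v^*\|+|\bF(z_n)-\bF(z^*)|$.
\begin{enumerate}
\item If $\theta=0$, then $v_n=v^*$ for all large $n$.
\item If $0<\theta\leq\frac12$, then $E_n\leq\Gamma\zeta^{n/2}$ for some $\Gamma>0$, some $\zeta\in(0,1)$, and all $n\in\N^*$.
\item If $\frac12<\theta<1$, then $E_n\leq\Gamma n^{-\frac{1-\theta}{2\theta-1}}$ for some $\Gamma>0$ and all $n\in\N^*$.
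\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\tau>0$, \eqref{eq:small} and \eqref{eq:small2} give
\begin{equation}\label{eq:step}
\|v_{n+1}-v_n\|=O(\varepsilon_n+\varepsilon_{n+1}).
\end{equation}
If some $r_n$ vanishes, then $(v_n)$ is eventually constant, and every claim follows from Theorem~\ref{t:sub}. So assume that all $r_n$ are positive.

Put $e_n:=(z_n-x_n)/\gamma$. Lemma~\ref{l:model}, Fermat's rule, and \eqref{eq:Q} yield
\begin{gather*}
w_n-\nabla f(x_n)-e_n\in\widehat\partial h(z_n),\qquad s_{n+1}\in\widehat\partial g^*(w_{n+1}),\\
\nabla Q(x_n,y_n,z_n)=\big(-\nabla f(x_n)+(\nu-2)e_n,\ e_n,\ \nabla f(x_n)+(1-\nu)e_n\big).
\end{gather*}
Adding these to the gradient of $f(x)-\langle w,z\rangle$ at $u_n$, we find
\[
\xi_n:=\big((\nu-2)e_n,\ e_n,\ w_n-w_{n+1}-\nu e_n,\ \tau(w_n-w_{n+1})\big)\in\widehat\partial\cF(u_n).
\]
By \eqref{eq:small} and \eqref{eq:chain}, there is $C>0$ such that, for all large $n$,
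\begin{equation}\label{eq:half}
\|\xi_n\|\leq C\varepsilon_n\qquad\text{and}\qquad 0<r_{n+1}\leq\cF(u_n)-F_\infty\leq r_n.
\end{equation}

The bounded sequences $(u_n)$ and $(v_n)$ have the same compact set $\Omega$ of cluster points. On $\Omega$ we have $\cF=F_\infty$ by Theorem~\ref{t:sub}, and $0\in\partial\cF$ by \eqref{eq:half} and the definition of $\partial\cF$. Cover $\Omega$ by finitely many KL neighborhoods of its points, and let $\varphi$ be the sum of their desingularizing functions on a common interval. For large $n$, the point $u_n$ lies in one of these neighborhoods. Since $\varphi'$ is nonincreasing, \eqref{eq:half} gives
\[
1\leq\varphi'(\cF(u_n)-F_\infty)\|\xi_n\|\leq C\varphi'(r_{n+1})\varepsilon_n
\]
for all large $n$. Hence Lemma~\ref{l:scalar} applies with $C\varphi$.

(i): By Lemma~\ref{l:scalar}(i) and \eqref{eq:step}, $\sum_{k\geq n}\|v_{k+1}-v_k\|=O(\sqrt{r_n}+\varphi(r_n))$. Thus $(v_n)$ has finite length and converges, and Theorem~\ref{t:sub} describes its limit.

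(ii): Here we can take $\varphi(t)=ct^{1-\theta}$. The preceding tail bound and \eqref{eq:value} give $E_n=O(r_n^{\min\{1/2,\,1-\theta\}})$. Lemma~\ref{l:scalar}(ii) now yields (b) and (c), after enlarging $\Gamma$ to cover the initial indices. It also shows that $\theta=0$ forces some $r_n$ to vanish, which proves (a).
\end{proof}

\begin{remark}
In case (c), \eqref{eq:value} gives $|\bF(z_n)-\bF(z^*)|=O(n^{-\frac{1}{2(2\theta-1)}})$. This improves on the objective rate stated in \cite{PDAS}, because $1-\theta<\frac12$.
\end{remark}

Both theorems of \cite{PDAS} are now proved. We end with an extension, obtained by estimating the three-point identity differently. Its stepsize range is the one that \cite{TP20} established, and showed to be tight, for $g\equiv0$.

\begin{proposition}[Larger stepsizes]
Theorems~\ref{t:sub} and~\ref{t:full} remain true if the condition $\gamma<\overline\gamma$ is replaced by $\gamma\ell<1$ and $2\gamma\rho<2-\nu$, and $\delta$ is replaced by
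\[
\delta':=\frac{(2-\nu-2\gamma\rho)(1-\gamma\ell)^2}{\nu\gamma(1+\gamma\rho)}>0.
\]
\end{proposition}
\begin{proof}
The stepsize condition entered only through \eqref{eq:D} and the positive constant in \eqref{eq:key}. It therefore suffices to bound the left-hand side of \eqref{eq:key} below by $\frac{\delta'}{2}\|a\|^2$.

Write $x=x_n$, $x'=x_{n+1}$, and $p=\nabla\psi(x')-\nabla\psi(x)$. Taking $z=x+p/L$ in \eqref{eq:three} and using \eqref{eq:D} gives the classical bound $D(x,x')\geq\|p\|^2/(2L)$. By symmetry, the same bound holds for $D(x',x)$. Taking $z=x'$ gives $\langle p,a\rangle=D(x,x')+D(x',x)$. Since $\nu(z_n-x)=2a-\gamma p$ by \eqref{eq:ab}, taking $z=z_n$ gives
\[
\nu\big(D(z_n,x)-D(z_n,x')\big)=2D(x',x)+(2-\nu)D(x,x')-\gamma\|p\|^2\geq\frac{2-\nu-2\gamma\rho}{2L}\|p\|^2.
\]
It remains to note that $\gamma\|p\|=\|a-b\|\geq(1-\gamma\ell)\|a\|$.
\end{proof}

One may always take $\rho\leq\ell$. Then $\nu\gamma\delta\leq(1+\gamma\rho)(2-\nu-2\gamma\rho)$, so this range contains $(0,\overline\gamma)$. For convex $f$ with $\ell>0$, the upper bound grows from $\sqrt{1-\nu/2}/\ell$ to $1/\ell$.

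\section{Conclusion}\label{sec:conclusion}

The convergence theory of the BDR follows from the majorant $\bF+D+G$ and the chain of inequalities \eqref{eq:chain}. The ends of that chain give descent. Its intermediate value $\cF(u_n)$ marks the point at which the KL inequality becomes a one-step scalar recursion. Beyond textbook convex analysis, the proof uses no external results. It recovers the conclusions of \cite[Theorems~3.5 and~3.6]{PDAS}, with a larger stepsize range and a better sublinear rate for the objective values.

\end{document}
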